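\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ra}{Range}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of Robustness for the Stochastic Ho-Kalman Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ho-Kalman algorithm builds a state-space model by factoring a Hankel matrix of estimated Markov parameters. The main theorem of Wang and Anderson states that the algorithm stays robust, in expectation, when the factorization is computed by a randomized singular value decomposition. Their argument passes through a chain of earlier perturbation theorems. We replace that chain with two matrix identities. The first bounds the observability and controllability factors in spectral norm, with no smallness assumption. The second bounds the state matrix without perturbing a pseudoinverse. An elementary Gaussian estimate then justifies taking expectations, a step the original argument omits. The proof is self-contained, keeps the original hypothesis, and gives smaller bounds.
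\end{abstract}

\section{Introduction}

Model-based control requires a model, which often has to be recovered from input/output data. Consider the linear time-invariant system
\begin{equation}\label{eq:lti}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
with $n$ states, $m$ inputs and $p$ outputs. Once its Markov parameters have been estimated, the Ho-Kalman algorithm~\cite{HK} obtains the system matrices from a singular value decomposition (SVD) of a Hankel matrix. For large systems, Minster et al.~\cite{MSKC} and Wang and Anderson~\cite{WA} proposed using the randomized SVD (RSVD) of~\cite{HMT} instead. The former study the eigenvalues of the computed state matrix. The latter bound the expected errors in $A$, $B$ and $C$ \cite[Theorem~6]{WA}, and that theorem is our subject.

The argument in~\cite{WA} follows the deterministic analysis of Oymak and Ozay \cite[Theorem~5.3]{OO}; see~\cite{TP,Lee} for related bounds with better rates. That analysis combines a perturbation theorem for pseudoinverses with a factor bound of Tu et al.\ \cite[Lemma~5.14]{Tu}. The factor bound is in turn reduced, by a symmetric dilation, to an inequality for positive semidefinite matrices \cite[Lemma~5.4]{Tu}. This route needs the realized perturbation to be small. The theorem of~\cite{WA} assumes only that its \emph{mean} is small, and Remark~\ref{rem:gap} shows that the difference matters.

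Our contribution is a direct proof that uses none of these results. Lemmas~\ref{lem:factor} and~\ref{lem:state}, each proved in a few lines, replace the whole deterministic chain. Lemma~\ref{lem:moment} supplies the passage to expectations. The only tools are the SVD, the Weyl and Cauchy interlacing inequalities, and basic properties of Gaussian vectors.

Several ingredients have precedents. We align the factors with the Procrustes rotation used in~\cite{Tu}. Writing a difference of products through sums and differences, and testing it on an eigenvector, is the device behind the square-root inequality of Powers and St{\o}rmer~\cite{PS}. That inequality is known to give gap-free Procrustes bounds for Gram matrices~\cite{HLW}. Here we apply the device directly to a balanced pair of factors. The first step of Lemma~\ref{lem:moment} is the standard construction in the analysis of the RSVD~\cite{HMT,Gu,Sai}. Its second step is related to the lower bounds on canonical angles in~\cite{DMN}, which concern the dominant singular subspace under oversampling proportional to the rank. We need an arbitrary fixed subspace and as few as two extra samples.

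\section{Preliminaries and Problem Formulation}

All matrices are real. We write $X^*$ for the transpose, $X^\dagger$ for the pseudoinverse, and $\sigma_j(X)$ for the $j$th largest singular value. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $X_{[n]}$ is the SVD of $X$ truncated to $n$ terms.

\subsection{System realization from exact Markov parameters}

Let $G=[D,\,CB,\,\dots,\,CA^{T-2}B]$ with $T=T_1+T_2+1$. Let $H^-,H^+\in\R^{pT_1\times mT_2}$ be the block Hankel matrices whose $(i,j)$ blocks are $CA^{i+j-2}B$ and $CA^{i+j-1}B$. Throughout, \eqref{eq:lti} is observable and controllable and $L=H^-$ has rank $n$. From a compact SVD $L=U\Sigma V^*$, put
\[
O=U\Sigma^{1/2},\qquad Q=\Sigma^{1/2}V^*,\qquad \sigma=\sigma_{\min}(L)=\sigma_n(L)>0 .
\]
As in~\cite{OO,WA}, the true system is expressed in the coordinates where $O$ and $Q$ are its observability and controllability matrices. Thus $C$ is the first $p$ rows of $O$, $B$ is the first $m$ columns of $Q$, and
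\begin{equation}\label{eq:exact}
L=OQ,\qquad H^+=OAQ,\qquad O^*O=QQ^* .
\end{equation}
The last equation says that the factorization is \emph{balanced}.

\subsection{System realization from estimated Markov parameters}

Fix an estimate $\hat G$ of $G$, with Hankel matrices $\hat H^-$ and $\hat H^+$. The algorithm approximates $\hat H^-$ by a matrix $\tilde L$ of rank at most $n$, with SVD $\tilde U\tilde\Sigma\tilde V^*$ and $\tilde\Sigma\in\R^{n\times n}$. It then sets
\[
\tilde O=\tilde U\tilde\Sigma^{1/2},\qquad \tilde Q=\tilde\Sigma^{1/2}\tilde V^*,\qquad \tilde A=\tilde O^\dagger\hat H^+\tilde Q^\dagger ,
\]
and reads $\tilde C$ and $\tilde B$ from $\tilde O$ and $\tilde Q$ as above. Three numbers govern the error:
\[
\eps=\|L-\tilde L\|,\qquad \delta=\|H^+-\hat H^+\|,\qquad \kappa=\frac{\sigma}{\sqrt n}\,\|\tilde\Sigma^{-1}\|_F ,
\]
where $\kappa=\infty$ if $\tilde\Sigma$ is singular. The question is the following.
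\begin{itemize}
\item \emph{Why does a bound on the mean of $\eps$ control the mean error of the realization?}
\end{itemize}

\begin{thm}[informal]
Up to a rotation, the errors in $B$ and $C$ never exceed $\sqrt{2\eps}$ in spectral norm. The error in $A$ also involves $\kappa$. For the RSVD, the condition $\E\eps\le\sigma/2$ bounds $\E\kappa^2$ by an absolute constant.
\end{thm}

\section{Randomized singular value decomposition}\label{sec:rsvd}

We work in the setting in which~\cite{WA} analyzes the RSVD: the oversampling parameter is $l\ge2$, and $\Omega\in\R^{mT_2\times(n+l)}$ has independent $\mathcal N(0,1)$ entries. With $q\ge0$ power iterations, the method computes
\begin{equation}\label{eq:rsvd}
Y=\big(\hat H^-(\hat H^-)^*\big)^q\hat H^-\Omega,\qquad P=YY^\dagger,\qquad \tilde L=(P\hat H^-)_{[n]} .
\end{equation}
Here $P$ is the orthogonal projector onto $\ra(Y)$. The case $q=0$ is Algorithm~2 of~\cite{WA}. (If $\hat H^-$ has rank below $n+l$, a QR routine may add basis vectors, but then $P\hat H^-=\hat H^-$ almost surely with or without them.) The \emph{stochastic Ho-Kalman algorithm} uses this $\tilde L$. As in~\cite{WA}, expectations are over $\Omega$, with $\hat G$ fixed.

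\section{Main Results}

The first two lemmas are deterministic and hold however $\tilde L$ was computed. All proofs are in Appendix~\ref{app}.

\begin{lem}[Factor bound]\label{lem:factor}
There is an orthogonal $S\in\R^{n\times n}$ such that
\[
\|O-\tilde OS\|\le\sqrt{2\eps},\qquad \|Q-S^*\tilde Q\|\le\sqrt{2\eps}.
\]
\end{lem}

\begin{lem}[State matrix bound]\label{lem:state}
If $\tilde L$ has rank $n$, then with the same $S$,
\[
\|A-S^*\tilde AS\|_F\le\frac{\sqrt n}{\sigma}\left((\kappa+\sqrt\kappa)\sqrt{\frac{2\eps}{\sigma}}\,\|H^+\|+\kappa\delta\right).
\]
\end{lem}

When $\eps\le\sigma/2$, Weyl's inequality gives $\kappa\le2$. The two lemmas therefore already prove the deterministic theorem \cite[Theorem~5.3]{OO}, with its constant $14$ reduced to $5$. Under a hypothesis on the mean, the next lemma takes the place of Weyl's inequality.

\begin{lem}[Inverse moment bound]\label{lem:moment}
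If $\tilde L$ is given by~\eqref{eq:rsvd} and $\E\eps\le\sigma/2$, then $\E\kappa^2\le44$.
\end{lem}

The robustness theorem now follows from the Cauchy--Schwarz inequality.

\begin{thm}\label{thm:main}
Let $\tilde A,\tilde B,\tilde C$ be the output of the stochastic Ho-Kalman algorithm, and assume
\[
\E\|L-\tilde L\|\le\sigma_{\min}(L)/2 .
\]
Then there is an orthogonal $S\in\R^{n\times n}$ for which
\begin{align}
\E\|C-\tilde CS\|_F&\le\E\|O-\tilde OS\|_F\le\E\sqrt{2n\|L-\tilde L\|},\label{eq:C}\\
\E\|B-S^*\tilde B\|_F&\le\E\|Q-S^*\tilde Q\|_F\le\E\sqrt{2n\|L-\tilde L\|},\label{eq:B}\\
\E\|A-S^*\tilde AS\|_F&\le\frac{14\sqrt n}{\sigma_{\min}(L)}\left(\sqrt{\frac{\E\|L-\tilde L\|}{\sigma_{\min}(L)}}\;\|H^+\|+\frac12\|H^+-\hat H^+\|\right).\label{eq:A}
\end{align}
\end{thm}

This contains \cite[Theorem~6]{WA}. That statement has $5n$ in place of $2n$, and in~\eqref{eq:A} it has the larger bracket $\sqrt{\E\eps/\sigma}\,(\|H^+\|+\delta)+\delta$. In both results $S$ depends on $\Omega$, since the computed singular vectors are determined at best up to sign.

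\begin{remark}\label{rem:gap}
Any proof of the bound on $A$ must use more about $\tilde L$ than its rank and $\E\eps$. Take the scalar system $A=B=C=1$ with $T_1=T_2=1$ and $\hat H^+=1$. Let $\tilde L$ equal $1$ or $\eta\in(0,1)$, each with probability $1/2$. Then $\E\eps\le\sigma/2$ and $\delta=0$, but $\E|A-\tilde A|=(1/\eta-1)/2$ is unbounded as $\eta\to0$. So it is not enough to substitute $\tilde L$ into the deterministic proof, as is done in~\cite{WA}. Lemma~\ref{lem:moment} shows that the RSVD cannot behave in this way.
\end{remark}

\begin{remark}\label{rem:linear}
Oymak and Ozay \cite[Section~5.2]{OO} asked for spectral-norm bounds. The same two identities give such bounds, linear in the perturbation and free of $n$:
\[
\max\{\|O-\tilde OS\|,\|Q-S^*\tilde Q\|\}\le\frac{2\eps}{\sqrt\sigma},\qquad
\|A-S^*\tilde AS\|\le\frac{2\delta}{\sigma}+\frac{7\eps\|H^+\|}{\sigma^2}.
\]
The first always holds, and the second holds when $\eps\le\sigma/2$. Neither is needed for Theorem~\ref{thm:main}.
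\end{remark}

\section{Conclusion}

Deterministic robustness of the Ho-Kalman algorithm follows directly from the three relations~\eqref{eq:exact}. Balance controls $B$ and $C$, and $H^+=OAQ$ then controls $A$. Randomization enters only through $\E\kappa^2$. For other sketches, including structured ones, \eqref{eq:C} and~\eqref{eq:B} hold unchanged, and any bound on this moment gives a version of~\eqref{eq:A}.

\begin{thebibliography}{99}
\bibitem{HK} B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol.~14, pp.~545--548, 1966.
\bibitem{MSKC} R.~Minster, A.~K. Saibaba, J.~Kar, and A.~Chakrabortty, ``Efficient algorithms for eigensystem realization using randomized SVD,'' arXiv:2003.11872, 2020.
\bibitem{WA} H.~Wang and J.~Anderson, ``Large-scale system identification using a randomized SVD,'' arXiv:2109.02703, 2021.
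\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol.~53, pp.~217--288, 2011.
\bibitem{OO} S.~Oymak and N.~Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' arXiv:1806.05722, 2018.
\bibitem{TP} A.~Tsiamis and G.~J. Pappas, ``Finite sample analysis of stochastic system identification,'' arXiv:1903.09122, 2019.
\bibitem{Lee} H.~Lee, ``Improved rates for prediction and identification of partially observed linear dynamical systems,'' arXiv:2011.10006, 2020.
\bibitem{Tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' arXiv:1507.03566, 2015.
\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Communications in Mathematical Physics}, vol.~16, pp.~1--33, 1970.
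\bibitem{HLW} S.~E. Harvey, D.~Lipshutz, and A.~H. Williams, ``What representational similarity measures imply about decodable information,'' arXiv:2411.08197, 2024.
\bibitem{Gu} M.~Gu, ``Subspace iteration randomization and singular value problems,'' arXiv:1408.2208, 2014.
\bibitem{Sai} A.~K. Saibaba, ``Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms,'' arXiv:1804.02614, 2018.
\bibitem{DMN} Y.~Dong, P.-G. Martinsson, and Y.~Nakatsukasa, ``Efficient bounds and estimates for canonical angles in randomized subspace approximations,'' arXiv:2211.04676, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:factor}}

By the polar decomposition, choose an orthogonal $S$ such that $Z=(O^*\tilde O+Q\tilde Q^*)S$ is symmetric positive semidefinite. Put $O_\pm=O\pm\tilde OS$ and $R_\pm=Q^*\pm\tilde Q^*S$, so that
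\begin{equation}\label{eq:id1}
2(L-\tilde L)=O_-R_+^*+O_+R_-^* .
\end{equation}
Expanding, and using $O^*O=QQ^*$ and $\tilde O^*\tilde O=\tilde Q\tilde Q^*$, gives
\[
R_+^*R_+-O_-^*O_-=Z+Z^*\succeq0,\qquad R_-^*R_+-O_+^*O_-=Z-Z^*=0 .
\]
Let $d=\|O_-\|$, which we may assume positive, and let $x$ be a unit vector with $O_-^*O_-x=d^2x$. The first relation gives $\|R_+x\|\ge d$. The second, together with~\eqref{eq:id1}, gives
\[
2\eps\,d\,\|R_+x\|\ \ge\ 2(O_-x)^*(L-\tilde L)R_+x\ =\ d^2\|R_+x\|^2+\|O_+^*O_-x\|^2 .
\]
Hence
\begin{equation}\label{eq:key}
2\eps\ge d\,\|R_+x\|\ge d^2 .
\end{equation}
Exchanging $(O,\tilde O)$ with $(Q^*,\tilde Q^*)$ leaves $Z$ and $\eps$ unchanged, so also $\|R_-\|^2\le2\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:state}}

Put $\bar O=\tilde OS$ and $\bar Q=S^*\tilde Q$. Then $S^*\tilde AS=\bar O^\dagger\hat H^+\bar Q^\dagger$ and $\bar O^\dagger\bar O=\bar Q\bar Q^\dagger=I$. Since $H^+=OAQ$,
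\begin{equation}\label{eq:id2}
S^*\tilde AS-A=\bar O^\dagger\big[\hat H^+-H^++(O-\bar O)AQ\big]\bar Q^\dagger+A(Q-\bar Q)\bar Q^\dagger .
\end{equation}
The same relation gives $\|AQ\|\le\|H^+\|/\sqrt\sigma$ and $\|A\|\le\|H^+\|/\sigma$.

Let $t_i=1/\sigma_i(\tilde L)$ for $i\le n$, so that $\sum_i t_i^2=n\kappa^2/\sigma^2$. For any $M$, the rows and columns of $W=\tilde U^*M\tilde V$ have norm at most $\|M\|$. Therefore
\[
\|\bar O^\dagger M\bar Q^\dagger\|_F^2=\sum_{i,j}t_it_jW_{ij}^2\le\sum_{i,j}\frac{t_i^2+t_j^2}{2}\,W_{ij}^2\le\frac{n\kappa^2}{\sigma^2}\|M\|^2 .
\]
Also $\|\bar Q^\dagger\|_F^2=\sum_it_i\le n\kappa/\sigma$ by Cauchy--Schwarz. Inserting these bounds and Lemma~\ref{lem:factor} in~\eqref{eq:id2} yields
\[
\|S^*\tilde AS-A\|_F\le\frac{\sqrt n\,\kappa}{\sigma}\left(\delta+\sqrt{2\eps}\,\frac{\|H^+\|}{\sqrt\sigma}\right)+\frac{\|H^+\|}{\sigma}\sqrt{2\eps}\,\sqrt{\frac{n\kappa}{\sigma}},
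\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $s=\sigma_n(\hat H^-)$. Taking expectations in $s\ge\sigma_n(\tilde L)\ge\sigma-\eps$ gives $s\ge\sigma/2$. Divide $Y$ by $s^{2q+1}$, which does not change $P$. Its columns are then independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma=(\hat H^-(\hat H^-)^*/s^2)^{2q+1}$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_n=1$. Put $\tau=\sum_{j>n}\lambda_j$. We show that
\[
\E\kappa^2\le4\Big(1+\frac{\tau}{l-1}\Big)\qquad\text{and}\qquad\tau\le3l+4 .
\]
The lemma follows, because $3l+4\le10(l-1)$ for $l\ge2$.

\medskip\noindent\textbf{Step 1: $\tau$ controls $\kappa$.}
Write $\hat H^-_{[n]}=U_1\Sigma_1V_1^*$. The Gaussian matrices $Y_1=U_1^*Y$ and $Y_2=(I-U_1U_1^*)Y$ are independent, $Y_1$ has rank $n$ almost surely, and $\E Y_2^*Y_2=\tau I$. The matrix
\[
X=YY_1^\dagger=U_1+Y_2Y_1^\dagger
\]
satisfies $PX=X$ and $X^*U_1=I$. So $\Sigma_1^{-1}X^*$ is a left inverse of $F=P\hat H^-V_1=PU_1\Sigma_1$, and $F^\dagger=\Sigma_1^{-1}X^*FF^\dagger$. Since $\sigma_j(\tilde L)=\sigma_j(P\hat H^-)\ge\sigma_j(F)$ for $j\le n$,
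\[
\|\tilde\Sigma^{-1}\|_F\le\|F^\dagger\|_F\le\|X\|_F/s,\qquad\text{so}\qquad \kappa^2\le4\|X\|_F^2/n .
\]
The $i$th diagonal entry of $(Y_1Y_1^*)^{-1}$ is the reciprocal of the squared distance from row $i$ of $Y_1$ to the span of the other rows. This squared distance has law $\lambda_i\chi^2_{l+1}$, where $\lambda_i\ge1$ and $\E[1/\chi^2_{l+1}]=1/(l-1)$. Thus
\[
\E\|X\|_F^2=n+\tau\,\E\operatorname{Trace}(Y_1Y_1^*)^{-1}\le n+\frac{n\tau}{l-1}.
\]

\medskip\noindent\textbf{Step 2: the hypothesis controls $\tau$.}
Let $\gamma=\sigma_n(PU)$. Since $(I-P)U=(I-P)(L-\tilde L)V\Sigma^{-1}$,
\[
1-\gamma^2=\|(I-P)U\|^2\le\|(I-P)U\|\le\eps/\sigma,\qquad\text{so}\qquad\E\gamma^2\ge\tfrac12 .
\]
We now bound $\E\gamma^2$ from above, assuming as we may that $\tau>l+2$.

Multiply $U$ on the right by an orthogonal matrix so that $U^*\Gamma U$ is diagonal with nonincreasing entries. This preserves $\gamma$. The rows of $K=U^*Y$ are now independent, and by interlacing the entries of the last row have variance at most $\lambda_n=1$. Using only the first $n-1$ rows, select an $(l+1)$-dimensional subspace of $\R^{n+l}$ orthogonal to them. Let $r$ be the length of the projection of the last row onto it. Then $\E r^2\le l+1$, and the subspace has an orthonormal basis $a_0,\dots,a_l$, depending only on $K$, with
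\[
Ka_0=re_n,\qquad Ka_1=\dots=Ka_l=0 ,
\]
where $e_n$ is the last coordinate vector of $\R^n$.

Let $\Pi_0$ be the orthogonal projector with kernel $\ra(\Gamma U)$. Since $\Pi_0\Gamma U=0$, the jointly Gaussian matrices $\Pi_0Y$ and $K$ are independent. Given $K$, the vectors $z_i=\Pi_0Ya_i$ are therefore independent with law $\mathcal N(0,\Pi_0\Gamma\Pi_0)$. Let $\Pi$ be the orthogonal projector with kernel $\ra(\Gamma U)+\spn(z_1,\dots,z_l)$. We claim that
\begin{equation}\label{eq:angle}
\gamma\,\|\Pi z_0\|\le r .
\end{equation}
Indeed, suppose $\gamma>0$. Then $K$ has rank $n$, so its kernel is $\spn(a_1,\dots,a_l)$. The vector $w=r(U^*P)^\dagger e_n$ lies in $\ra(Y)$ and satisfies $U^*w=re_n$ and $\|w\|\le r/\gamma$. Hence $w\in Ya_0+\spn(Ya_1,\dots,Ya_l)$. Applying $\Pi=\Pi\Pi_0$ gives $\Pi w=\Pi z_0$, which proves~\eqref{eq:angle}.

Condition on $K,z_1,\dots,z_l$. This fixes $r$ and $\Pi$, and $\Pi z_0$ has law $\mathcal N(0,\Pi\Gamma\Pi)$. The kernel of $\Pi$ has dimension at most $n+l$, so by interlacing the $j$th eigenvalue of $\Pi\Gamma\Pi$ is at least $\lambda_{n+l+j}$. Using $1/y=\int_0^\infty e^{-ty}\,dt$, we obtain
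\[
\E\big[\|\Pi z_0\|^{-2}\,\big|\,K,z_1,\dots,z_l\big]
\le\int_0^\infty\prod_{j>n+l}(1+2t\lambda_j)^{-1/2}\,dt
\le\int_0^\infty(1+2t)^{-(\tau-l)/2}\,dt=\frac1{\tau-l-2}.
\]
The second inequality holds because $1+2t\lambda\ge(1+2t)^\lambda$ for $0\le\lambda\le1$, and $\sum_{j>n+l}\lambda_j\ge\tau-l$. With~\eqref{eq:angle}, this gives
\[
\frac12\le\E\gamma^2\le\frac{l+1}{\tau-l-2},
\]
that is, $\tau\le3l+4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For each $\Omega$, take $S$ from Lemma~\ref{lem:factor}, using any measurable choice of the polar factor. The matrices $O-\tilde OS$ and $Q-S^*\tilde Q$ have rank at most $n$, so their Frobenius norms are at most $\sqrt{2n\eps}$. They contain $C-\tilde CS$ and $B-S^*\tilde B$ as submatrices. This proves~\eqref{eq:C} and~\eqref{eq:B}.

By Lemma~\ref{lem:moment}, $\tilde L$ has rank $n$ almost surely and $\E\kappa\le\sqrt{\E\kappa^2}\le7$. By Cauchy--Schwarz,
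\[
\E\big[(\kappa+\sqrt\kappa)\sqrt{2\eps}\,\big]\le(7+\sqrt7)\sqrt{2\,\E\eps}\le14\sqrt{\E\eps}.
\]
Taking expectations in Lemma~\ref{lem:state} proves~\eqref{eq:A}. \qed

\subsection{Proof of the bounds in Remark~\ref{rem:linear}}

In the proof of Lemma~\ref{lem:factor}, assume by symmetry that $d=\|O_-\|\ge\|R_-\|$. Since $R_+=2Q^*-R_-$, we have $\|R_+x\|\ge\max\{d,\,2\sqrt\sigma-d\}\ge\sqrt\sigma$. So~\eqref{eq:key} gives $d\le2\eps/\sqrt\sigma$. If $\eps\le\sigma/2$, then $\|\bar O^\dagger\|=\|\bar Q^\dagger\|\le\sqrt{2/\sigma}$, and~\eqref{eq:id2} gives
\[
\|A-S^*\tilde AS\|\le\frac{2\delta}{\sigma}+(2+\sqrt2)\,\frac{d\,\|H^+\|}{\sigma^{3/2}}\le\frac{2\delta}{\sigma}+\frac{7\eps\|H^+\|}{\sigma^2},
\]
as stated. \qed

\end{document}
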